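# A SHORT PROOF OF A STRONGLY POLYNOMIAL BOUND FOR PRE-LEONTIEF LP PROBLEMS WITH TWO NONZEROS PER COLUMN AND NONNEGATIVE DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2022, Nakayama, Anazawa and Iwaki gave an $O(mn\cdot\max\{n,m\log^2m\})$ time algorithm for minimizing $c^\top x$ subject to $Ax=b$, $x\ge0$, where $b\ge0$, $m\le n$, and each column of the $m\times n$ matrix $A$ has exactly two nonzero components, of opposite signs. Their proof rests on a matrix decomposition with seven categories, a flow decomposition with six types, and the Cohen–Megiddo algorithm for systems with two variables per inequality. We prove the same deterministic bound without invoking any of these results, and we assume of each column only that it has at most two nonzero components, at most one of them positive. We keep the doubling scheme of Cohen and Megiddo, but replace the Aspvall–Shiloach procedure that guides it by an elementary test on closed walks. The test may give wrong answers. It is correct, however, on the cycles that determine the optimum, and this turns out to be enough.

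**Keywords:** Linear programming, generalized flow, strongly polynomial time algorithm, pre-Leontief matrix, two variables per inequality

## 1. Introduction

This paper gives a short, self-contained proof of the main theorem of Nakayama, Anazawa and Iwaki [14]. For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, consider the dual pair

$$\mathbf P:\ \min\{c^\top x: Ax=b,\ x\ge0\},\qquad \mathbf D:\ \max\{b^\top y: A^\top y\le c\}.$$

To *solve* $\mathbf P$ is to find an optimal solution, or to report correctly that it is infeasible or that it is unbounded. Two conditions on $A$ are relevant.

**(A1)** Each column has at most two nonzero components, of which at most one is positive.

**(A2)** Each column has exactly two nonzero components, one positive and one negative.

Condition (A2) implies (A1) and describes uncapacitated generalized flows. The main theorem of [14] (Theorem 5.3 there) solves $\mathbf P$ in $O(mn\cdot\max\{n,m\log^2m\})$ time under (A2), $b\ge0$ and $m\le n$. Feasibility alone is decided there in $O(m^2n)$ time. We prove both bounds under (A1), $b\ge0$ and $2\le m\le n$. Note that (A2) forces $m\ge2$.

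We first recall the known routes to such a result. Adler and Cosares [1] used Veinott's partition theorem [17] to reduce $\mathbf P$ to systems with two variables per inequality (TVPI), and [14] refines this reduction. In both papers the hardest step is left to a TVPI algorithm. Those most relevant here fall into two groups.

The algorithms of the first group compute the bounds that cycles impose on the variables, following Shostak [16]. Megiddo's algorithm [12] takes $O(m^3n\log n)$ time and that of Dadush et al. [5] takes $O(m^2n^2)$ time. Neither bound implies that of [14]. Karczmarz [10] reaches $O(m^2n\log n)$ expected time by randomization.

The second group is deterministic and fast enough. It consists of the $O(m^2n(\log n+\log^2m))$ algorithm of Cohen and Megiddo [3] and the simpler $O(m^2n\log n)$ algorithm of Hochbaum and Naor [8]. Both call a procedure of Aspvall and Shiloach [2], which locates a given number relative to the whole feasible range of a variable. The correctness proof of that procedure is itself technical; see [7, Section 4.1]. Karczmarz [10, Section 1.2] remarks that its use, rather than that of cycle bounds, seems essential to both algorithms. For arbitrary $b$, a strongly polynomial interior point method is now known [4], but we do not need it.

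The shortest previous route we know therefore has three layers: the reduction [1], the elimination method [8], and the locating procedure [2]. Our proof simplifies it in two ways.

1) **No locating procedure is needed.** When a cycle is assembled by doubling from its own segments, only comparisons made at its own vertices matter. On a tight flow-generating cycle, these comparisons are decided correctly by a test whose proof is a single inequality. Errors elsewhere do no harm.

2) **No decomposition is needed.** Once these cycles have been handled, one shortest path computation yields an explicit optimal solution or shows that there is none.

The individual tools are known. Doubling of walks is from Cohen and Megiddo [3]. The closed-walk test goes back to Megiddo [12]; see also [10, 15]. Discarding lines at a median crossing point is due to Dyer [6] and Megiddo [13]. Lemma 4.1 is a form of Shostak's characterization [16], and Karczmarz [10, Lemma 3.2] already observed that exact bounds are needed only on certain cycles. Starting the labels from a large constant is as in Jeroslow et al. [9], and treating that constant as a symbol is as in Kimura and Makino [11]. Our contribution is observation 1) and the short proof that results. We claim no speedup over [8].

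Apart from sorting and the existence and duality theorems of linear programming, everything we use is proved below. Section 2 introduces walks, Section 3 finds the cycles, and Section 4 presents the main algorithm and its complexity. Section 5 concludes.

## 2. Preliminaries

Throughout, $A$ satisfies (A1), $b\ge0$, and $2\le m\le n$. Arithmetic operations and comparisons take unit time, and logarithms have base 2.

### 2.1. The graph and its walks

Let $V:=\{1,\dots,m\}$, and let $\chi_v$ be the $v$th unit vector. Multiplying a column and its cost by a positive number only rescales a variable. We may therefore assume that each column $e$ having a positive component is of the form
$$\chi_v-a_e\chi_u\qquad(a_e>0).$$
If the positive component is the only nonzero one, we take $u=v$ and $a_e=1/2$. We regard such a column as an *edge* $e=(u,v)$ of a digraph on $V$, allowing loops and parallel edges. Its constraint in $\mathbf D$ is
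$$y_v\le f_e(y_u),\qquad\text{where } f_e(t):=a_et+c_e.$$
Columns without a positive component stay in $A$ but are not edges.

All walks are directed. A walk may repeat edges and may be empty. A *path* repeats no vertex. A *cycle* is a nonempty closed walk that repeats no vertex except for its ends.

For a $u$-$v$-walk $W=e_1\cdots e_k$, write
$$f_W(t):=f_{e_k}(\cdots f_{e_1}(t)\cdots)=a_Wt+c_W .$$
The *slope* $a_W$ is the product of the $a_{e_i}$, so $f_W$ is increasing. The empty walk has $f_W(t)=t$. A closed walk with $a_W<1$ is called *generating*, and its *price* is
$$p(W):=c_W/(1-a_W).$$

Each walk carries a flow $x_W\in\mathbb R^n_+$. It is zero for the empty walk, and $x_{We}$ is obtained from $a_ex_W$ by adding 1 to component $e$. Induction on the length shows that every $u$-$v$-walk satisfies
$$Ax_W=\chi_v-a_W\chi_u,\qquad c^\top x_W=c_W. \tag{2.1}$$

Let $y$ be feasible in $\mathbf D$. Since $y^\top Ax_W\le c^\top x_W$, we have
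$$y_v\le f_W(y_u). \tag{2.2}$$
We call $W$ *tight* for $y$ if equality holds. Empty walks are tight, and so are concatenations of tight walks. For a generating walk $W$ at $u$, (2.2) becomes
$$y_u\le p(W),\quad\text{with equality if and only if $W$ is tight.} \tag{2.3}$$

### 2.2. Shortest walks

Our only graph subroutine is the Moore–Bellman–Ford recursion, denoted by MBF.

**Lemma 2.1.** *Given labels $z_r\in\mathbb R\cup\{\infty\}$ $(r\in V)$, we can find in $O(mn)$ total time, for every $v\in V$, a pair $(r,W)$ minimizing $f_W(z_r)$ over all $r\in V$ and all $r$-$v$-walks $W$ with at most $m$ edges.*

*Proof.* Put $f_e(\infty):=\infty$, $z^0:=z$, and
$$z^{k}_v:=\min\Bigl\{z^{k-1}_v,\ \min_{e=(u,v)}f_e(z^{k-1}_u)\Bigr\}\qquad(k=1,\dots,m).$$
Each $f_e$ is increasing, so by induction $z_v^k$ is the minimum over walks with at most $k$ edges. Each $k$ takes $O(n)$ time. The walks are recovered by storing the minimizing choice for each $(k,v)$. □

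## 3. Critical Cycles

**Definition 3.1.** Let $y$ be feasible in $\mathbf D$. A generating cycle whose edges are all tight for $y$ is *$y$-critical*, and so are its vertices.

**Definition 3.2.** Let $R\subseteq V$, and let $Q_u$ be a generating walk at $u$ for each $u\in R$. The family $(Q_u)_{u\in R}$ is *sufficient* if, for every feasible $y$ of $\mathbf D$, every $y$-critical vertex $u$ belongs to $R$ and satisfies $p(Q_u)=y_u$.

In this section we compute a sufficient family. The procedures neither know $y$ nor require $\mathbf D$ to be feasible. The vector $y$ appears only in their analysis.

### 3.1. A test at one vertex

**CycleJudge**$(u,t)$

**(Output)** "High" together with a generating walk at $u$, or "low".

**(S1)** Run MBF with $z_u:=t$ and all other labels $\infty$. This gives a closed walk $W$ at $u$ minimizing $f_W(t)$ among those with at most $m$ edges.

**(S2)** If $f_W(t)<t$ and $a_W<1$, return "high" and $W$. Otherwise return "low".

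**Lemma 3.1.** *If $u$ is $y$-critical, then* CycleJudge$(u,t)$ *returns "high" if and only if $t>y_u$.*

*Proof.* By (2.2), the walk $W$ satisfies
$$f_W(t)-t\ \ge\ (a_W-1)(t-y_u). \tag{3.1}$$
If the answer is "high", the right side is negative and $a_W<1$, so $t>y_u$.

Conversely, let $t>y_u$, and let $C$ be a $y$-critical cycle traversed from $u$. Then
$$f_W(t)-t\le f_C(t)-t=(a_C-1)(t-y_u)<0.$$
Now (3.1) gives $a_W<1$, so the answer is "high". □

### 3.2. Pruning a list of walks

The next procedure takes a list $L$ of walks starting at $u$, each stored with its end vertex and its coefficients $a_W,c_W$.

**Prune**$(u,L)$

**(Output)** A sublist with exactly one walk for each end vertex occurring in $L$.

**(S1)** While two walks in $L$ have the same end vertex, do (S1.1)–(S1.3).

- **(S1.1)** For each $v$, split the walks ending at $v$ into pairs, leaving at most one unpaired.
- **(S1.2)** From each pair with equal slopes, delete the member with larger $c_W$, breaking ties arbitrarily.
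- **(S1.3)** Each other pair has a *steep* member (larger slope) and a *flat* member, whose functions cross at one point $s$. If there are such pairs, let $t$ be a median of their crossing points and call CycleJudge$(u,t)$. On "high", delete the flat member of every pair with $s\ge t$. On "low", delete the steep member of every pair with $s\le t$.

**(S2)** Return $L$.

**Lemma 3.2.** *(i) If $|L|\le\ell$ and $2\le\ell\le mn$, then* Prune$(u,L)$ *takes $O(mn\log\ell)$ time.*

*(ii) Suppose that $u$ is $y$-critical and that $L$ contains a $u$-$v$-walk $W$ tight for $y$. Then the output contains a tight $u$-$v$-walk of slope at most $a_W$.*

*Proof.* (i) Let $q$ be $|L|$ minus the number of distinct end vertices. A group of $k$ walks with a common end contributes $k-1$ to $q$ and forms $\lfloor k/2\rfloor$ pairs. So there are between $q/2$ and $q$ pairs. Whatever CycleJudge answers, at least half of the pairs lose a member, and none loses both. Each pass therefore multiplies $q$ by at most $3/4$, and there are $O(\log\ell)$ passes.

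Because $q$ decreases geometrically, finding all the medians by sorting takes $O(\ell\log\ell)$ time. The rest of each pass takes $O(mn)$ time.

(ii) It suffices to show that whenever a tight walk is deleted, its partner is tight and has no larger slope. In (S1.2) this is immediate from (2.2). In (S1.3), consider a pair ending at $v$ that loses a member, and apply Lemma 3.1 and (2.2).

- On "high" we have $y_u<t\le s$. Hence $y_v\le f_{\rm steep}(y_u)<f_{\rm flat}(y_u)$, and the deleted flat member is not tight.
- On "low" we have $s\le t\le y_u$. Hence $y_v\le f_{\rm flat}(y_u)\le f_{\rm steep}(y_u)$. If the deleted steep member is tight, so is the flat one. □

### 3.3. Doubling

Let $K:=\lceil\log m\rceil$, so that $m\le2^K<2m$.

**FindCycles**$(A,c)$

**(Output)** A sufficient family.

**(S1)** For each $u$, apply Prune to the list consisting of the empty walk at $u$ and the edges leaving $u$. Call the result $L_u^0$.

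**(S2)** For $k=1,\dots,K$ and each $u$, apply Prune to the list of all concatenations $WW'$, where $W\in L_u^{k-1}$, $W'\in L_v^{k-1}$, and $v$ is the end vertex of $W$. Call the result $L_u^k$.

**(S3)** Let $R$ be the set of vertices $u$ for which $L_u^K$ contains a generating walk, and let $Q_u$ be that walk. Return $(Q_u)_{u\in R}$.

**Theorem 3.1.** FindCycles *returns a sufficient family of walks, each with fewer than $2m$ edges, in $O(m^2n(\log n+\log^2m))$ time.*

*Proof.* Fix a feasible $y$ of $\mathbf D$ and a $y$-critical cycle $C$. We prove the following claim by induction on $k$.

> If $S$ is a $u$-$w$-walk along $C$ with at most $2^k$ edges, then $L_u^k$ contains a tight $u$-$w$-walk of slope at most $a_S$.

Since $u$ is $y$-critical, by Lemma 3.2(ii) it is enough to find such a walk in the list before pruning. For $k=0$, take $S$ itself. For $k\ge1$, split $S$ into two walks with at most $2^{k-1}$ edges each. Both run along $C$, so the induction hypothesis supplies a replacement for each. The concatenation of the two replacements is in the list, is tight, and has slope at most $a_S$. This proves the claim.

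Now let $u$ be any vertex of $C$. Take $k=K$, and let $S$ be $C$ traversed from $u$. Then $L_u^K$ contains a tight closed walk of slope at most $a_C<1$. Thus $u\in R$, and $p(Q_u)=y_u$ by (2.3). So the family is sufficient.

Walks in $L_u^k$ have at most $2^k<2m$ edges. A concatenation is formed in constant time by computing its coefficients and storing pointers to its two parts. Step (S1) prunes $m$ lists of size at most $n+1$, and (S2) prunes $mK$ lists of size at most $m^2$. Lemma 3.2(i) gives the time bound. □

**Remark.** CycleJudge does not locate $t$ in general. At a vertex $u$ lying on no cycle it always answers "low", even if $t$ exceeds every feasible value of $y_u$. The induction above is unaffected because it never leaves $C$.

## 4. The Algorithms

### 4.1. Main algorithm

Let $\Omega$ be a symbol for a large number. We compute with expressions $\alpha\Omega+\beta$ and compare them lexicographically by $(\alpha,\beta)$. The following procedure makes finitely many comparisons. Its run therefore agrees with the run for every sufficiently large real value of $\Omega$.

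**Propagate**$(A,b,c,(Q_u)_{u\in R})$

**(Output)** An optimal solution of $\mathbf P$, or a report that $\mathbf D$ is infeasible, or a report that $\mathbf P$ is infeasible.

**(S1)** Put $z_u:=p(Q_u)$ for $u\in R$ and $z_u:=\Omega$ for $u\notin R$. Run MBF. For each $v$, let $P_v$ be the resulting walk, let $r(v)$ be its initial vertex, and put $y_v:=f_{P_v}(z_{r(v)})$.

**(S2)** If $A^\top y\le c$ fails, return "$\mathbf D$ is infeasible".

**(S3)** If some $v$ has $b_v>0$ and $r(v)\notin R$, return "$\mathbf P$ is infeasible".

**(S4)** Return
$$x:=\sum_{v:\,b_v>0}b_v\Bigl(x_{P_v}+\frac{a_{P_v}}{1-a_{Q_{r(v)}}}\,x_{Q_{r(v)}}\Bigr). \tag{4.1}$$

**Lemma 4.1.** *If the family is sufficient and $\mathbf D$ is feasible, then the vector $y$ of (S1) is feasible in $\mathbf D$ for all sufficiently large $\Omega$.*

*Proof.* By (2.3), any fixed feasible solution of $\mathbf D$ is at most $z$ once $\Omega$ is large. Fix such a large value of $\Omega$. The linear program
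$$\max\Bigl\{\sum_v y'_v:\ A^\top y'\le c,\ y'\le z\Bigr\} \tag{4.2}$$
is then feasible and bounded. Let $y^*$ be an optimal solution. Tightness below refers to $y^*$. Put $Z:=\{r:y^*_r=z_r\}$. By sufficiency, $Z$ contains all $y^*$-critical vertices.

Let $U$ be the set of vertices not reachable from $Z$ along tight edges, and suppose $U\ne\emptyset$. A walk of tight edges that ends in $U$ lies entirely in $U$. Since $U$ has no $y^*$-critical vertex, every cycle in such a walk has slope at least 1, and removing the cycle does not increase the slope of the walk. Hence, for $v\in U$, the least slope $d_v$ of a walk of tight edges ending at $v$ is attained by a path, possibly empty. In particular $d_v>0$. Put $d_v:=0$ for $v\notin U$.

Every tight edge $e=(u,v)$ satisfies $d_v\le a_ed_u$. This is trivial if $v\notin U$. If $v\in U$, then $u\in U$, and we append $e$ to a walk attaining $d_u$. So $A^\top d$ is nonpositive on tight edges. As $d\ge0$, it is also nonpositive on columns without a positive component. The remaining columns have slack, and $y_v^*<z_v$ for $v\in U$. Thus $y^*+\varepsilon d$ is feasible in (4.2) for small $\varepsilon>0$, contradicting optimality.

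Therefore $U=\emptyset$, and each $v$ is the end of a tight path $P$ from some $r\in Z$. By the minimality of $P_v$, the inequality $z\ge y^*$, and (2.2),
$$y^*_v=f_P(z_r)\ \ge\ y_v=f_{P_v}(z_{r(v)})\ \ge\ f_{P_v}(y^*_{r(v)})\ \ge\ y^*_v .$$
Hence $y=y^*$. □

**Proposition 4.1.** *Given a sufficient family of walks, each with fewer than $2m$ edges,* Propagate *returns a correct answer in $O(mn)$ time.*

*Proof.* The answer in (S2) is correct by Lemma 4.1. If (S2) is passed, $y$ is feasible in $\mathbf D$ for all large $\Omega$.

The coefficient of $\Omega$ in $b^\top y$ is $\sum_{v:\,r(v)\notin R}b_va_{P_v}$. Since $b\ge0$, it is positive when (S3) applies. Then $\mathbf D$ is unbounded, so $\mathbf P$ is infeasible.

In (S4), denote the bracketed vector in (4.1) by $x^v$. It is nonnegative, and (2.1) gives
$$Ax^v=\chi_v,\qquad c^\top x^v=c_{P_v}+a_{P_v}\,p(Q_{r(v)})=y_v .$$
Thus $x\ge0$, $Ax=b$ and $c^\top x=b^\top y$, so $x$ is optimal by weak duality.

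Steps (S1)–(S3) take $O(mn)$ time. Step (S4) involves at most $2m$ walks, and the flow of each is obtained in $O(m)$ time by traversing it backwards. □

**Corollary 4.1.** *Under (A1), $b\ge0$ and $2\le m\le n$, the feasibility of $\mathbf P$ can be decided in $O(m^2n)$ time.*

*Proof.* Replace $c$ by $0$. Call CycleJudge$(u,1)$ for every $u$, and take the returned walks as the family. All prices are now zero, so a $y$-critical vertex $u$ has $y_u=0<1$ by (2.3). By Lemma 3.1 the family is sufficient. Since $0$ is feasible in $\mathbf D$, Propagate either returns a feasible solution of $\mathbf P$ or reports that $\mathbf P$ is infeasible. □

**MainAlgorithm**$(A,b,c)$

**(Output)** An optimal solution of $\mathbf P$, or "infeasible", or "unbounded".

**(S1)** Scale the columns as in Section 2.1, and test feasibility by Corollary 4.1. If $\mathbf P$ is infeasible, return "infeasible".

**(S2)** Run FindCycles$(A,c)$, and apply Propagate to the resulting family.

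**(S3)** If $\mathbf D$ is reported infeasible, return "unbounded". Otherwise return the vector (4.1) with the scaling undone.

### 4.2. Complexity

**Theorem 4.1.** *Suppose that $A$ satisfies (A1), $b\ge0$ and $2\le m\le n$. Then* MainAlgorithm *is a deterministic strongly polynomial algorithm that solves $\mathbf P$ in $O(m^2n(\log n+\log^2m))$ time, and hence in*
$$O(mn\cdot\max\{n,\ m\log^2m\})$$
*time. In particular, this holds under (A2), $b\ge0$ and $m\le n$.*

*Proof.* If $\mathbf P$ is feasible and $\mathbf D$ is not, then $\mathbf P$ is unbounded by the duality theorem. Correctness and the first bound now follow from Theorem 3.1, Proposition 4.1 and Corollary 4.1. The second bound follows from
$$m\log n=m\log m+m\log(n/m)\le m\log^2m+n .$$

It remains to bound the sizes of the numbers for rational input. Every walk that occurs has fewer than $2m$ edges. Its coefficients $a_W,c_W$ and the components of $x_W$ are therefore sums of $O(m)$ products of $O(m)$ scaled input numbers, and have polynomial size. Each crossing point, price, MBF label and term of (4.1) is given by a constant number of arithmetic operations on such quantities and input numbers. The same is true of the quantities compared in Propagate. Finally, (4.1) has at most $m$ terms. So all numbers computed have size polynomial in that of the input. □

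**Remark.** In a generalized transshipment problem, flow conservation may be dropped at some vertices. Each column then has at most one positive and at most one negative component, so both $A$ and $-A$ satisfy (A1). Since $(A,b)$ may be replaced by $(-A,-b)$, Theorem 4.1 and Corollary 4.1 apply whenever $2\le m\le n$ and either $b\ge0$ or $b\le0$. No auxiliary vertices are needed.

## 5. Conclusion

We proved the optimization and feasibility bounds of [14] under (A1), $b\ge0$ and $2\le m\le n$. The proof has two steps. Doubling finds the correct price at every critical vertex, and one run of MBF extends these prices to the other vertices. Comparisons have to be correct only on critical cycles, which removes the need for the Aspvall–Shiloach procedure. The symbol $\Omega$ handles the vertices that cannot be supplied, which removes the need to partition the matrix. The classification of rows and columns in [14] is a separate structural result, and we have neither used nor reproved it.
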